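# FILIPPOV'S THEOREM FOR LIPSCHITZ INCLUSIONS UNDER AN EXACT NONRESONANCE CONDITION

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider inclusions $f(t)\in F(t,(Kf)(t))$ in $L^p$, $1\le p<\infty$, over separable Banach spaces. The map $F$ is measurable and $L(t)$-Lipschitz, with closed, possibly nonconvex values, and $LK$ is a bounded linear operator. We prove that Filippov's theorem holds for all such $F$ if and only if the linear equations with coefficients bounded by $L$ are uniformly well posed. Neither contraction nor compactness is assumed. The optimal error estimate is that of the linear equations, up to an arbitrarily small error. Under the same condition and for $p>1$, solutions are limits of a geometrically convergent iteration. If the measure is also nonatomic and separable, they form a retract of $L^p$. For a Hadamard fractional problem with nonlocal boundary conditions, we obtain a necessary and sufficient condition for all $L$-Lipschitz inclusions to be solvable, and we prove a relaxation theorem under that condition.

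**KEYWORDS:** Differential inclusion; Filippov's theorem; Boundary value problem; Nonresonance; Absolute retract.

**AMS Subject Classification:** 34A60, 34B15, 34A08, 47H04.

## 1. INTRODUCTION

Once its linear part is inverted, a boundary value problem for a differential inclusion takes the form
$$f(t)\in F(t,(Kf)(t))\quad\text{a.e.},\tag{1.1}$$
where $K$ is a linear operator. Our guiding example is the problem on $I=[1,e]$
$$D^qx(t)\in F(t,x(t),I^\gamma x(t))\quad\text{a.e.},\tag{1.2}$$
$$x(1)=0,\qquad \mathcal Bx:=\sum_{i=1}^m\lambda_iI^{\alpha_i}x(\eta_i)-\sum_{j=1}^n\mu_j\big(I^{\beta_j}x(e)-I^{\beta_j}x(\xi_j)\big)=0.\tag{1.3}$$
Here $D^q$ and $I^\gamma$ are the Hadamard derivative and integral, $1<q\le2$, $\gamma,\alpha_i,\beta_j>0$, $\lambda_i,\mu_j\in\mathbb R$ and $\eta_i,\xi_j\in(1,e)$. We always assume that $\Lambda:=\mathcal B\big((\ln t)^{q-1}\big)\ne0$, so that the linear problem has a Green function $G$ ([19]).

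For initial value problems with a Lipschitz right-hand side, Filippov [13] showed that every approximate solution is close to an exact one, even when the values are not convex. Cernea obtained the following counterpart for (1.2)–(1.3).

**Theorem C** ([6, Theorem 3.1]). *Let $F$ be measurable, with nonempty closed values, and $L(t)$-Lipschitz in its last two variables for the sum norm, where $L$ is positive and integrable. Let $M_1$ be the bound for $|G|$ given in [6], and suppose that*
$$M_1M_0<1,\qquad M_0:=\int_1^eL(t)\Big(1+\frac{(\ln t)^\gamma}{\Gamma(\gamma+1)}\Big)dt.$$
*If $y$ satisfies (1.3) and $d(D^qy,F(t,y,I^\gamma y))\le\rho\in L^1$, then (1.2)–(1.3) has a solution $x$ with $\|x-y\|_\infty\le M_1\|\rho\|_1/(1-M_1M_0)$.*

The smallness hypothesis turns (1.1) into a fixed point problem for a set-valued contraction ([8]). It can be relaxed by using positive majorants (see, e.g., [3]), but the successive approximations must still converge. The theorems of [1, 9] on the topology of the solution set also rest on contraction.

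For equations, much less is needed. By a classical principle (see Lasota [17]), a single-valued Lipschitz problem with a compact Green operator in finite dimensions is solvable as soon as the inequality $|h|\le L|Kh|$ has only the zero solution. This suggests the following question.

*What is the exact condition under which Filippov's theorem holds for (1.1), and what is the optimal estimate?*

We prove that, for separable Banach spaces and bounded $LK$, the exact condition is
$$\|h\|_p\le\kappa\,\big\|(|h|-L|Kh|)^+\big\|_p\quad\text{for all }h\in L^p,\tag{1.4}$$
with some finite $\kappa$. If $g$ satisfies (1.1) up to a defect $\rho$, there is then a solution $f$ such that $f-g$ is arbitrarily close to the convex hull of the solutions of
$$|h|\le L|Kh|+\rho.$$
No smaller closed convex set has this property for all $F$. For initial value problems, Gronwall's lemma turns this statement into Filippov's estimate, up to an arbitrarily small error. In one instance of (1.2)–(1.3), the restriction $L<0.291$ of [6] is replaced by an exact threshold larger than $24$. In two other examples every Lipschitz constant is allowed.

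For single-valued $F$, the sufficiency of (1.4) follows from the method of continuity. That method does not apply directly to inclusions, because two solutions need not be close. For compact $K$, existence can also be approached through the selection theorem of [2] and the Leray–Schauder principle. Our proof uses neither uniqueness nor compactness. We bound the defect after a correction $h$ by a *convex* function of $h$, and we show by duality that (1.4) makes this bound decrease.

Combining separation with a variational principle is a standard device in the theory of metric regularity; see Fabian and Preiss [12] and Ioffe [16]. Descent along a convex set of directions is in the spirit of Clarke and Ledyaev [7]. For matrices, (1.4) is a structured singular value condition of the kind introduced by Doyle [10]. To the best of our knowledge, the characterization and the comparison estimate are new, as is the retraction theorem beyond the contraction range.

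Section 2 collects the hypotheses and known tools. Section 3 contains the results and their proofs, and Section 4 gives three examples.

## 2. PRELIMINARIES

Let $(\Omega,\nu)$ be a complete $\sigma$-finite measure space with $\nu\ne0$. Let $X,Y$ be nonzero separable real Banach spaces, let $1\le p<\infty$, and let $p'$ be the conjugate exponent. Pointwise norms are written $|\cdot|$ and integral norms $\|\cdot\|$. We fix a positive function $\omega\in L^p$ with $\|\omega\|=1$. The Hausdorff distance is denoted by $d_H$.

**Hypothesis H1.** *The function $L:\Omega\to(0,\infty)$ is measurable, $K$ is linear, and $h\mapsto LKh$ is bounded from $L^p(\Omega,Y)$ to $L^p(\Omega,X)$, with norm $M$.*

**Hypothesis H2.** *The map $F:\Omega\times X\to\mathcal P(Y)$ has nonempty closed values, $F(\cdot,x)$ is measurable for every $x$, $d(0,F(\cdot,0))\in L^p$, and*
$$d_H(F(t,x),F(t,x'))\le L(t)|x-x'|\quad\text{for all }t,x,x'.$$

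For $f\in L^p(\Omega,Y)$ put
$$N(f)=\{u\in L^p(\Omega,Y):u(t)\in F(t,Kf(t))\text{ a.e.}\},\qquad d_f(t)=d\big(f(t),F(t,Kf(t))\big).$$
The solution set of (1.1) is $S_F=\{f:d_f=0\}$. By H2, the graph of $N$ is closed and $f\mapsto d_f$ is Lipschitz into $L^p$.

For $0\le\rho\in L^p$ let
$$D(\rho)=\{h\in L^p(\Omega,Y):|h|\le L|Kh|+\rho\text{ a.e.}\}.$$
Let $\kappa\le\infty$ be the least constant in (1.4). If $\kappa$ is finite, then $\|h\|\le\kappa\|\rho\|$ on $D(\rho)$.

Finally, $\mathcal A$ denotes the set of maps $A:\Omega\to\mathcal L(X,Y)$ such that $A(\cdot)x$ is measurable for every $x$ and $|A(t)|\le L(t)$.

The first lemma is a consequence of Castaing's representation.

**Lemma 2.1** ([4]). *Assume H1 and H2. If $f,v\in L^p(\Omega,Y)$, $a\in L^p$ and $d(v,F(\cdot,Kf))<a$ a.e., then some $u\in N(f)$ satisfies $|u-v|<a$ a.e.*

**Lemma 2.2** (see [5, Section 1.5]). *The dual of $L^p(\Omega,Y)$ consists of the weak\*-measurable maps $\varphi:\Omega\to Y^*$ with $|\varphi|\in L^{p'}$. The pairing is $\int\langle\varphi,h\rangle\,d\nu$, and the norm is that of $|\varphi|$ in $L^{p'}$.*

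**Lemma 2.3** (Mazur–Orlicz [18]). *If $Q$ is a sublinear functional on a real vector space and $C$ is a nonempty convex set, there is a linear functional $\ell\le Q$ with $\inf_C\ell=\inf_CQ$.*

**Lemma 2.4** (Ekeland [11]). *Let $V\ge0$ be continuous on a complete metric space $Z$, let $z_0\in Z$ and let $\delta>0$. There is $z\in Z$ such that $V(z)\le V(z_0)$ and $V(z')\ge V(z)-\delta\,d(z,z')$ for all $z'\in Z$.*

A set of functions is *decomposable* if, together with $u$ and $v$, it contains $\chi_Eu+\chi_{\Omega\setminus E}v$ for every measurable $E$.

**Lemma 2.5** (Bressan–Colombo [2]). *If $\nu$ is nonatomic, every lower semicontinuous map from a separable metric space to the nonempty closed decomposable subsets of $L^p(\Omega,Y)$ has a continuous selection.*

This is proved in [2] for $p=1$ and a probability measure. The general case follows because $u\mapsto|u|^{p-1}u/\omega^p$ is a homeomorphism onto $L^1(\omega^p\nu,Y)$ that preserves decomposability.

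## 3. MAIN RESULTS

Hypothesis H1 is assumed throughout. Replacing $K$, $F(t,x)$ and $A$ by $LK$, $F(t,x/L(t))$ and $A/L$ leaves $N$, $S_F$, $D(\rho)$ and $\kappa$ unchanged. In the proofs of Subsections 3.1 and 3.2 we therefore take $L\equiv1$.

### 3.1. The comparison theorem

**Lemma 3.1.**

(i) *Every $h\in L^p(\Omega,Y)$ can be written as $h=AKh+b$, with $A\in\mathcal A$ and $|b|=(|h|-L|Kh|)^+$.*

(ii) *$\kappa$ is finite if and only if the operators $\mathrm{Id}-AK$, $A\in\mathcal A$, have uniformly bounded inverses. In that case $\kappa=\sup_{A\in\mathcal A}\|(\mathrm{Id}-AK)^{-1}\|$.*

(iii) *If $\mathrm{Id}-AK$ is onto for every $A\in\mathcal A$, then $D(0)=\{0\}$.*

*Proof.* (i) The unit ball of $X^*$ is weak\* compact and metrizable. By measurable selection [4], there is a weak\*-measurable $\zeta$ with $|\zeta|\le1$ and $\langle\zeta,Kh\rangle=|Kh|$. Put $b=(1-|Kh|/|h|)^+h$, with $b=0$ where $h=0$. Then $|h-b|\le|Kh|$. Take $A(t)x=\langle\zeta,x\rangle(h-b)/|Kh|$, with $A=0$ where $Kh=0$.

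(ii) For $A\in\mathcal A$ and $0\le s\le1$ let $T_s=\mathrm{Id}-sAK$. Then $|T_sh|\ge(|h|-|Kh|)^+$. If $\kappa$ is finite, this gives $\|h\|\le\kappa\|T_sh\|$ for all $s$. By the method of continuity, $T_1$ is invertible and $\|T_1^{-1}\|\le\kappa$. The converse and the reverse inequality follow from (i).

(iii) The set of $s\in[0,1]$ for which $T_s$ is invertible is open and contains $0$. Let $s_n$ belong to it and let $s_n\to s$. Since $T_s$ is onto, $T_s^*$ is bounded below. Hence the $T_{s_n}^*$ are uniformly bounded below for large $n$, and the inverses $T_{s_n}^{-1}$ are uniformly bounded. It follows that $T_s$ is bounded below, hence invertible. The set is therefore also closed, so $T_1$ is injective. Now apply (i). ∎

**Lemma 3.2.** *Let $\kappa<\infty$ and $0\le\rho\in L^p$. If $\varphi\in L^p(\Omega,Y)^*$ and $\psi\in L^p(\Omega,X)^*$ satisfy $|\psi|\le|\varphi|$ a.e., then*
$$\inf_{h\in D(\rho)}\int\big(\langle\varphi,h\rangle+\langle\psi,LKh\rangle\big)d\nu\le-\int\rho|\varphi|\,d\nu.\tag{3.1}$$
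*In particular,*
$$\|\varphi\|\le\kappa\|\varphi+(LK)^*\psi\|.\tag{3.2}$$

*Proof.* Let $0<\delta<1$. Using a dense sequence in the unit sphere of $Y$, choose a measurable $v$ with $|v|=1$ and $\langle\varphi,v\rangle\ge(1-\delta)|\varphi|$. Define $A\in\mathcal A$ by
$$A(t)x=-\frac{\langle\psi(t),x\rangle}{|\varphi(t)|}\,v(t),$$
with $A=0$ where $\varphi=0$.

By Lemma 3.1, the equation $h=AKh-\rho v$ has a solution, and this solution lies in $D(\rho)$. It has the form $h=av$ for a scalar function $a$, and $a|\varphi|=-\langle\psi,Kh\rangle-\rho|\varphi|$. Therefore
$$\langle\varphi,h\rangle+\langle\psi,Kh\rangle+\rho|\varphi|=a\big(\langle\varphi,v\rangle-|\varphi|\big)\le\delta|h||\varphi|.$$
The integral of the right-hand side is at most $\delta\kappa\|\rho\|\|\varphi\|$. Letting $\delta\to0$ proves (3.1).

By (3.1), $\int\rho|\varphi|\,d\nu\le\kappa\|\rho\|\|\varphi+K^*\psi\|$ for every $\rho\ge0$, which gives (3.2). ∎

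For $y,v\in Y$ write $[y,v]=\lim_{\tau\downarrow0}(|y+\tau v|-|y|)/\tau$. This expression is sublinear in $v$ and at most $|v|$, and $[y,-y]=-|y|$. The next lemma provides one direction that works however $F$ responds to the change in $Kf$.

**Lemma 3.3.** *Let $\kappa<\infty$, $r\in L^p(\Omega,Y)$ and $0\le\rho\in L^p$. Let $0\le w\in L^{p'}$ vanish wherever $r$ does. Then*
$$\inf_{h\in\operatorname{co}D(\rho)}\int w\big([r,h]+L|Kh|+\rho\big)d\nu\le0.$$

*Proof.* On $L^p(\Omega,Y)\times L^p(\Omega,X)$ consider the sublinear functional
$$Q(h,k)=\int w\big([r,h]+|k|\big)d\nu\le\int w\big(|h|+|k|\big)d\nu.$$
Apply Lemma 2.3 to $C=\{(h,Kh):h\in\operatorname{co}D(\rho)\}$. The resulting functional $\ell\le Q$ is continuous. By Lemma 2.2 it is represented by a pair $(\varphi,\psi)$, and the displayed bound gives $|\varphi|\le w$ and $|\psi|\le w$.

Testing at $(-r,0)$ gives $\int\langle\varphi,r\rangle\,d\nu\ge\int w|r|\,d\nu$. Hence $|\varphi|=w$ a.e. where $r\neq0$. Where $r=0$, both sides vanish. Thus $|\psi|\le|\varphi|=w$ a.e., and (3.1) yields
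$$\inf_CQ=\inf_C\ell\le-\int w\rho\,d\nu.\qquad∎$$

**Theorem 3.4.** *Under H1, the following statements are equivalent.*

(a) *$\kappa<\infty$.*

(b) *The operators $\mathrm{Id}-AK$, $A\in\mathcal A$, have uniformly bounded inverses.*

(c) *For every $F$ satisfying H2, the set $S_F$ is nonempty, and there is a constant $C_F$ such that $\operatorname{dist}(g,S_F)\le C_F\|d_g\|$ for all $g\in L^p(\Omega,Y)$.*

*Suppose that they hold. Let $F$ satisfy H2, let $d_g\le\rho\in L^p$ and let $\varepsilon>0$. Then there is $f\in S_F$ with*
$$\operatorname{dist}\big(f-g,\operatorname{co}D(\rho)\big)<\varepsilon.\tag{3.3}$$
*Every closed convex set that can replace $\operatorname{co}D(\rho)$ in (3.3), for all such $F,g,\varepsilon$, contains $D(\rho)$. The least constant that is valid in (c) for all $F$ is $\kappa$.*

*Proof.* Statements (a) and (b) are equivalent by Lemma 3.1.

Assume (c). Applying it to $F(t,x)=\{A(t)x+b(t)\}$ shows that each $\mathrm{Id}-AK$ is onto, so $D(0)=\{0\}$. Next let $F(t,x)$ be the closed ball in $Y$ with centre $0$ and radius $|x|$. Then $S_F=D(0)=\{0\}$ and $d_g=(|g|-|Kg|)^+$. For this $F$, statement (c) is (1.4). Thus (c) implies (a).

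Now assume (a). Put $C=\overline{\operatorname{co}}\,D(\rho)$ and $R=\kappa\|\rho\|$, so that $\|h\|\le R$ on $C$.

*Step 1. For every $\varepsilon>0$ there is $f\in g+C$ with $\|d_f\|\le3\varepsilon$.*

Define
$$\Theta(t,s)=\Big(\frac{s^2}{s+\varepsilon\omega(t)}\Big)^p\quad(s>0),\qquad\Theta(t,s)=0\quad(s\le0).$$
As a function of $s$, $\Theta$ is nondecreasing and of class $C^1$, including when $p=1$. Its derivative $\Theta'$ vanishes for $s\le0$ and is at most $ps^{p-1}$ for $s>0$. Moreover,
$$s-\varepsilon\omega\le\Theta^{1/p}\le s^+.\tag{3.4}$$

The set
$$Z=\{(\sigma,f,u):0\le\sigma\le1,\ f-g\in(1-\sigma)C,\ u\in N(f)\}$$
is complete for the sum metric, because $C$ is closed and bounded and $N$ has closed graph. On $Z$ consider the continuous function
$$V(\sigma,f,u)=\int\Theta\big(t,|f-u|-\sigma\rho\big)d\nu+\varepsilon^p\sigma.$$
By Lemma 2.1 there is $u_0\in N(g)$ with $|g-u_0|<\rho+\varepsilon\omega$. By (3.4), $V(1,g,u_0)\le2\varepsilon^p$.

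Let $B=1+(1+M)R+\varepsilon$. Lemma 2.4 gives $z=(\sigma,f,u)\in Z$ such that
$$V(z)\le2\varepsilon^p,\qquad V(z')\ge V(z)-\frac{\varepsilon^p}{2B}\,d(z,z')\quad\text{for all }z'\in Z.\tag{3.5}$$

We claim that $\sigma=0$. Suppose not, and put $r=f-u$ and $w=\Theta'(\cdot,|r|-\sigma\rho)$. Then $0\le w\in L^{p'}$, and $w=0$ where $r=0$. By Lemma 3.3 there is $h\in C$ with
$$\int w\big([r,h]+|Kh|+\rho\big)d\nu<\varepsilon^p/2.$$
For $0<\tau<\sigma$, Lemma 2.1 gives $u_\tau\in N(f+\tau h)$ with $|u_\tau-u|\le\tau|Kh|+\tau^2\varepsilon\omega$. Since $C$ is convex, the point $z_\tau=(\sigma-\tau,f+\tau h,u_\tau)$ belongs to $Z$, and $d(z,z_\tau)\le B\tau$. Furthermore,
$$|f+\tau h-u_\tau|-(\sigma-\tau)\rho\le s_\tau:=|r+\tau h|+\tau|Kh|+\tau^2\varepsilon\omega-(\sigma-\tau)\rho.$$
With $a=|h|+|Kh|+\varepsilon\omega+\rho$, we have
$$|\Theta(\cdot,s_\tau)-\Theta(\cdot,s_0)|\le\tau\,p\,(|r|+a)^{p-1}a.$$
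Dominated convergence therefore gives
$$\limsup_{\tau\downarrow0}\frac{V(z_\tau)-V(z)}{\tau}\le\int w\big([r,h]+|Kh|+\rho\big)d\nu-\varepsilon^p<-\frac{\varepsilon^p}{2}.$$
This contradicts (3.5).

Hence $\sigma=0$ and $f\in g+C$. By (3.4) and (3.5),
$$\|d_f\|\le\|f-u\|\le V(z)^{1/p}+\varepsilon\le3\varepsilon.$$

*Step 2. Passage to an exact solution.*

Let $\delta>0$. Step 1 gives $f_1\in g+C$ with $\|d_{f_1}\|\le\delta/2$. Given $f_n$ with $\|d_{f_n}\|\le2^{-n}\delta$, apply Step 1 with $(f_n,d_{f_n})$ in place of $(g,\rho)$. We obtain $f_{n+1}$ with
$$\|f_{n+1}-f_n\|\le\kappa2^{-n}\delta,\qquad\|d_{f_{n+1}}\|\le2^{-n-1}\delta.$$
The sequence converges to some $f\in S_F$ with $\|f-f_1\|\le\kappa\delta$. This proves (3.3). Taking $\rho=d_g$ proves (c) with $C_F=\kappa$.

*Step 3. Optimality.*

Let $h\in D(\rho)$, and write $h=AKh+b$ as in Lemma 3.1(i). For $F(t,x)=\{A(t)x+b(t)\}$ and $g=0$ we have $S_F=\{h\}$ and $d_g=(|h|-|Kh|)^+\le\rho$. Both optimality assertions follow. ∎

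The $\varepsilon$ in (3.3) cannot be omitted in general. To see this, take $K=0$ and let $F$ be a constant closed set with no point nearest to the origin.

**Corollary 3.5.** *Suppose in addition that $\dim Y<\infty$ and that $LK$ is compact. Then statements (a)–(c) are also equivalent to each of the following.*

(d) *The inclusion (1.1) has a solution for every $F$ satisfying H2.*

(e) *The inequality $|h|\le L|Kh|$ has only the zero solution.*

*Proof.* Clearly (c) implies (d), and (d) implies (e) by Lemma 3.1(iii).

Suppose that $\kappa=\infty$. Choose $h_n$ with $\|h_n\|=1$ and $\|(|h_n|-|Kh_n|)^+\|\to0$. Along a subsequence, $Kh_n\to k$, and $\|k\|\ge1$. The distance from $h_n$ to the weakly compact set $\{h:|h|\le|k|\}$ tends to zero. Hence a further subsequence converges weakly to an element $h$ of that set. Then $Kh=k\ne0$ and $|h|\le|Kh|$, so (e) fails. ∎

### 3.2. A convergent iteration and the structure of the solution set

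Given $u\in N(f)$, Filippov's iteration corrects $f$ by $-r$, where $r=f-u$. Under (1.4) this iteration may diverge (Example 4.2). For $p>1$ a different correction always succeeds.

**Theorem 3.6.** *Let $1<p<\infty$ and $\kappa<\infty$, and choose $\theta_1,\theta_2$ with*
$$\theta:=\frac{\kappa M}{(1+(\kappa M)^{p'})^{1/p'}}<\theta_1<\theta_2<1.$$
*There is a continuous self-map $H$ of $L^p(\Omega,Y)$, independent of $F$, such that*
$$\big\||r+H(r)|+L|KH(r)|\big\|\le\theta_1\|r\|\quad\text{for all }r.\tag{3.6}$$
*Let $F$ satisfy H2, let $u_0\in N(f_0)$, and let $c>0$ satisfy $\|f_0-u_0\|\le c$. Choose successively*
$$\begin{aligned}&f_{n+1}=f_n+H(f_n-u_n),\qquad u_{n+1}\in N(f_{n+1}),\\&|u_{n+1}-u_n|\le L|K(f_{n+1}-f_n)|+(\theta_2-\theta_1)\,c\,\theta_2^n\,\omega.\end{aligned}\tag{3.7}$$
*Then $f_n$ converges to some $f\in S_F$, and $\|f_n-f\|\le2c\,\theta_2^n/(1-\theta_2)$.*

*Proof.* Put $J(r,h)=\||r+h|+|Kh|\|$. The number $\inf_hJ(r,h)$ is the distance from $(r,0)$ to the graph of $K$ in $L^p(\Omega,Y\oplus_1X)$. By the Hahn–Banach theorem and Lemma 2.2, it equals $\int\langle\varphi,r\rangle\,d\nu$ for some pair $(\varphi,\psi)$ with
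$$\varphi+K^*\psi=0,\qquad\|w\|_{p'}\le1,\quad\text{where }w=\max(|\varphi|,|\psi|).$$

Let $\psi_1=(|\varphi|/w)\psi$, with $\psi_1=0$ where $w=0$. Then $|\psi_1|\le|\varphi|$ and $|\psi-\psi_1|\le w-|\varphi|$. By (3.2),
$$\|\varphi\|\le\kappa\|K^*(\psi_1-\psi)\|\le\kappa M\,\|w-|\varphi|\|_{p'}.$$
Also,
$$\|\varphi\|^{p'}+\|w-|\varphi|\|_{p'}^{p'}\le\|w\|_{p'}^{p'}\le1.$$
Together these inequalities give $\|\varphi\|\le\theta$. Thus $\inf_hJ(r,h)\le\theta\|r\|$.

Every $r\ne0$ therefore has a neighbourhood on which a single vector $h$ satisfies $J(\cdot,h)<\theta_1\|\cdot\|$. Since $J$ is convex in $h$, a partition of unity gives a continuous map $H$ satisfying (3.6) away from the origin. Set $H(0)=0$. By (3.6), $\|H(r)\|\le2\|r\|$, so $H$ is continuous at $0$ as well.

The choices in (3.7) are possible by Lemma 2.1. For $r_n=f_n-u_n$ we have
$$|r_{n+1}|\le|r_n+H(r_n)|+|KH(r_n)|+(\theta_2-\theta_1)\,c\,\theta_2^n\,\omega.\tag{3.8}$$
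By induction, $\|r_n\|\le c\,\theta_2^n$. Since $\|f_{n+1}-f_n\|\le2\|r_n\|$ and $d_{f_n}\le|r_n|$, the conclusion follows. ∎

With the map $H$ available, the continuous selection scheme of Bressan, Cellina and Fryszkowski [1] works throughout the nonresonant range.

**Theorem 3.7.** *Let $\nu$ be nonatomic, let $L^p(\Omega,Y)$ be separable, and let $\kappa<\infty$. Suppose either that $p>1$, or that $p=1$ and there is a positive $m\in L^1$ with $L|Kh|\le m\|h\|$ a.e. for every $h$. Then, for every $F$ satisfying H2, the set $S_F$ is a retract of $L^p(\Omega,Y)$. In particular, it is an absolute retract and is contractible.*

*Proof.* We first check a parametric form of Lemma 2.1. Let $f,v,a$ in that lemma depend continuously on a point $z$ of a separable metric space. The sets
$$\Phi(z)=\{u\in N(f(z)):|u-v(z)|<a(z)\text{ a.e.}\}$$
are nonempty and decomposable.

To see that $\Phi$ is lower semicontinuous, let $z_n\to z$ and $u\in\Phi(z)$. We may pass to a subsequence along which $Kf(z_n)$, $v(z_n)$ and $a(z_n)$ converge a.e. and have an $L^p$ majorant. Choose $u_n\in N(f(z_n))$ with
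$$|u_n-u|\le|Kf(z_n)-Kf(z)|+\omega/n.$$
On the set where $|u_n-v(z_n)|\ge a(z_n)$, replace $u_n$ by any member of $\Phi(z_n)$. Almost every $t$ is affected only finitely many times. The modified functions lie in $\Phi(z_n)$ and converge to $u$ by dominated convergence. Lemma 2.5, applied to the closure of $\Phi$, now gives a continuous $u(z)\in N(f(z))$ with $|u(z)-v(z)|\le a(z)$.

Let $p>1$. Take $g\notin S_F$ as the parameter, and put $\delta(g)=\|d_g\|>0$. Set $f_0=g$, and choose $u_0\in N(g)$ continuously in $g$ with $|u_0-g|\le d_g+\delta(g)\omega$. Run (3.7) with $c=2\delta(g)$, choosing every $u_n$ continuously in $g$. The iterates converge locally uniformly to a continuous map $\mathcal R$ with values in $S_F$, and
$$\|\mathcal R(g)-g\|\le\text{const}\cdot\delta(g).\tag{3.9}$$
The function $\delta$ is continuous and vanishes on the closed set $S_F$. Extending $\mathcal R$ by the identity on $S_F$ therefore gives a retraction.

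Let $p=1$. We measure corrections in the weighted norm $\|h\|_*=(\int|h|^2m^{-1}d\nu)^{1/2}$. It satisfies
$$\|h\|\le\|m\|^{1/2}\|h\|_*,\qquad\|Kh\|_*\le\|m\|\,\|h\|_*.$$
If $\rho=(|h|-|Kh|)^+$, then $|h|\le\rho+\kappa\|\rho\|m$, and hence $\|h\|_*\le(1+\kappa\|m\|)\|\rho\|_*$. Theorem 3.6 thus provides a map $H$ on $L^2(m^{-1}\nu,Y)$.

For $g\notin S_F$, choose continuously $f_0\in N(g)$ with $\|f_0-g\|\le2\delta(g)$. Then choose continuously $u_0\in N(f_0)$ with $|u_0-f_0|\le3\delta(g)m$. Run (3.7) with this $H$, with $c=3\delta(g)\|m\|_*$, and with $m/\|m\|_*$ in place of $\omega$.

Inductively, $r_n$ is continuous in $g$ as an element of $L^1$. By the bound on $r_0$ and by (3.8), it has a majorant that is continuous in $g$ for $\|\cdot\|_*$. Dominated convergence shows that $r_n$ is also continuous for $\|\cdot\|_*$, so the next step can be made continuously. As before, $\|r_n\|_*\le c\,\theta_2^n$. This gives (3.9) and the retraction. ∎

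### 3.3. Boundary value problems

Let $I$ be a compact interval and let $p=1$. Let $L$ be positive and integrable, and let
$$Kf(t)=\int_I\mathcal G(t,s)f(s)\,ds,\tag{3.10}$$
where $\mathcal G:I\times I\to\mathcal L(Y,X)$ is continuous in the operator norm. Then $K$ is bounded from $L^1(I,Y)$ to $C(I,X)$, and H1 holds.

**Theorem 3.8.** *Let $K$ be given by (3.10), let $\kappa<\infty$, and let $F$ satisfy H2. Then $S_F$ is a retract of $L^1(I,Y)$, and $K(S_F)$ is dense in $K(S_{\overline{\operatorname{co}}F})$ for uniform convergence.*

*Proof.* Theorem 3.7 applies with $m$ equal to a multiple of $L$.

Let $g\in S_{\overline{\operatorname{co}}F}$. By [15, Theorem 1.5], the integrable selections of $\overline{\operatorname{co}}F(\cdot,Kg)$ form the closed convex hull of $N(g)$. Hence $g$ can be approximated in $L^1$ by finite convex combinations $\bar u=\sum c_ju_j$ with $u_j\in N(g)$.

Divide $I$ into $n$ equal intervals, and divide each of them into pieces with lengths proportional to the $c_j$. Let $\chi_{j,n}$ be the indicator of the union of the $j$-th pieces, and put $v_n=\sum_j\chi_{j,n}u_j\in N(g)$.

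We have $\int(\chi_{j,n}-c_j)a\,ds\to0$ for continuous $a$. By density, this convergence holds uniformly for $a$ in any compact subset of $L^1(I,X)$. The set $\{\mathcal G(t,\cdot)u_j:t\in I\}$ is compact, so $Kv_n\to K\bar u$ uniformly.

Consequently there are $v\in N(g)$ for which $\|Kv-Kg\|_\infty$ is arbitrarily small. Since $d_v\le L|Kv-Kg|$, Theorem 3.4 gives
$$\operatorname{dist}(v,S_F)\le\kappa\|L\|_1\|Kv-Kg\|_\infty.$$
The density follows. ∎

We return to (1.2)–(1.3). As in [6], the functions satisfying (1.3) with $D^qx=f\in L^1$ are identified with $x=\int_IG(\cdot,s)f(s)\,ds$. Here
$$G(t,s)=k_s(t)-\frac{\mathcal Bk_s}{\Lambda}(\ln t)^{q-1},\qquad k_s(t)=\frac{\big((\ln(t/s))^+\big)^{q-1}}{s\,\Gamma(q)}.$$
Since $q>1$, the map $s\mapsto k_s$ is continuous into $C(I)$. Both $\mathcal B$ and $I^\gamma$ are bounded on $C(I)$. Hence $Kf=(x,I^\gamma x)$ has the form (3.10), with $Y=\mathbb R$ and with $X=\mathbb R^2$ carrying the sum norm.

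**Corollary 3.9.** *Let $\Lambda\ne0$, and let $L$ be positive and integrable. Problem (1.2)–(1.3) is solvable for every $F$ satisfying H2 if and only if $z=0$ is the only function satisfying (1.3) and*
$$|D^qz|\le L(|z|+|I^\gamma z|)\quad\text{a.e.}$$
*In that case the following statements hold for every such $F$.*

(i) *Let $y$ satisfy (1.3) and $d(D^qy,F(t,y,I^\gamma y))\le\rho\in L^1$. For every $\varepsilon>0$ there is a solution $x$ with $|x(t)-y(t)|\le E_\rho(t)+\varepsilon$ for all $t\in I$, where*
$$E_\rho(t)=\sup\{|z(t)|:z\text{ satisfies (1.3)},\ |D^qz|\le L(|z|+|I^\gamma z|)+\rho\}.$$
*The function $E_\rho$ is bounded. In an estimate valid for all $F$, it cannot be lowered at any point.*

(ii) *The derivatives $D^qx$ of the solutions form a retract of $L^1(I)$.*

(iii) *Every solution of the convexified problem is a uniform limit of solutions of (1.2)–(1.3).*

*The same statements hold for maps $F(t,x)$, with the terms $I^\gamma$ omitted.*

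*Proof.* The operator $LK$ is compact by the Arzelà–Ascoli theorem, so Corollary 3.5 gives the equivalence. The estimate in (i) follows from (3.3) and the boundedness of $G$, and $E_\rho\le\kappa\|G\|_\infty\|\rho\|_1$. Its optimality follows from Step 3 of the proof of Theorem 3.4. Statements (ii) and (iii) follow from Theorem 3.8. For the last assertion take $Kf=x$. ∎

**Remark 3.10.** In the setting of Theorem C we have $M\le M_1M_0<1$. Hence $\kappa\le1/(1-M_1M_0)$ and $E_\rho\le M_1\|\rho\|_1/(1-M_1M_0)$. Thus Corollary 3.9 contains Theorem C, up to the arbitrarily small $\varepsilon$.

**Remark 3.11.** Suppose that $X=Y$ and that $\mathcal G$ is scalar. Let
$$Pa(t)=L(t)\int_I|\mathcal G(t,s)|a(s)\,ds$$
be the positive majorant on $L^1(I)$. Its spectral radius satisfies $r(P)<1$ exactly when Filippov's theorem holds in *all* separable Banach spaces at once.

Indeed, if $r(P)<1$, then $|h|\le\sum_nP^n\rho$ on $D(\rho)$, so $\kappa<\infty$. If $r(P)\ge1$, the Krein–Rutman theorem gives a nonzero $a\ge0$ with $Pa\ge a$. Take $Y=\ell^1$, and let $h_n$ equal $a$ times the $i$-th unit vector on the $i$-th of $n$ equal subintervals of $I$. Then $|h_n|=a$ and $L|Kh_n|\to Pa$ in $L^1$, so $\kappa=\infty$.

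In a given space, condition (1.4) also takes account of the cancellations that the majorant discards.

## 4. EXAMPLES

**Example 4.1.** Consider the following case of (1.2)–(1.3), with a constant $L=k^2$:
$$D^2x\in F(t,x),\qquad x(1)=0,\qquad I^1x(\eta)=0.$$
Here $M_1=2$, so [6, Corollary 3.3] requires $L<1/(2e-2)\approx0.291$. We show that the exact condition is
$$L<\Big(\frac{\pi+\operatorname{arcosh}3}{\ln\eta}\Big)^2\approx\frac{24.05}{(\ln\eta)^2}.\tag{4.1}$$

Put $\tau=\ln t$ and $\ell=\ln\eta$. The homogeneous problem of Corollary 3.9 becomes
$$|z''|\le k^2|z|,\qquad z(0)=0,\qquad\int_0^\ell z\,d\tau=0.$$
A nonzero solution has only simple zeros, by Gronwall's lemma. It has a first positive zero $\tau_1<\ell$. Normalize it so that $z>0$ on $(0,\tau_1)$ and $z'(\tau_1)=-k$.

The function $v(s)=z(\tau_1-s)$ satisfies $v''+k^2v\ge0$ on $[0,\tau_1]$. Variation of constants gives $v(s)\ge\sin ks$ for $0\le s\le\min(\tau_1,\pi/k)$. Since $v(\tau_1)=0$, it follows that $\tau_1\ge\pi/k$. In the forward direction, $|z(\tau_1+s)|\le\sinh ks$. Therefore
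$$0=k\int_0^\ell z\,d\tau\ge2-\big(\cosh k(\ell-\tau_1)-1\big),$$
which forces $k\ell\ge\pi+\operatorname{arcosh}3$.

Conversely, suppose that $k_0:=(\pi+\operatorname{arcosh}3)/\ell\le k$. The function equal to $\sin k_0\tau$ for $\tau\le\pi/k_0$ and to $-\sinh(k_0\tau-\pi)$ afterwards is then a nonzero solution. This proves (4.1).

**Example 4.2.** Consider the scalar problem
$$x''-x\in F(t,x'),\qquad x\in W^{2,p}(\mathbb R),$$
with $1\le p<\infty$ and a constant $L>0$. Put $f=x''-x$ and $Kf=x'$. For $p=2$, $K$ is the Fourier multiplier $-i\xi/(1+\xi^2)$. It is not compact, and its spectral radius is $1/2$. If $L>2$, even the linear case $F(t,x')=\{Lx'\}$ is not a contraction in any equivalent norm. Nevertheless, $\kappa$ is finite for every $L$ and every $p$.

Let $\lambda>0$ solve $\lambda^2+L\lambda=1$. For $0\le\rho\in L^p$ put
$$v(t)=\frac1{2\lambda}\int_{\mathbb R}e^{-\lambda|t-s|}\rho(s)\,ds.$$
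Then $v''=\lambda^2v-\rho$ and $|v'|\le\lambda v$, so $v''-v\le-L|v'|-\rho$.

Let $z\in W^{2,p}$ satisfy $|z''-z|\le L|z'|+\rho$. The function $w=z-v$ tends to zero at infinity and satisfies $w''+bw'\ge w$, where $b=L\operatorname{sgn}w'$. Near a positive maximum of $w$, the function $w'\exp\int b$ would be strictly increasing and would vanish at that maximum. This is impossible, so $z\le v$. By symmetry, $|z|\le v$.

It follows that $\|z\|_p\le\lambda^{-2}\|\rho\|_p$. The interpolation inequality $L\|z'\|_p\le\frac12\|z''\|_p+C\|z\|_p$ then bounds $\|z''\|_p$ by a multiple of $\|\rho\|_p$. This proves (1.4).

Now let $F$ satisfy H2, and let $y\in W^{2,p}$ have defect at most $\rho$. For every $\varepsilon>0$, Theorem 3.4 gives a solution $x$ with
$$|x(t)-y(t)|\le\frac1{2\lambda}\int_{\mathbb R}e^{-\lambda|t-s|}\rho(s)\,ds+\varepsilon\quad\text{for all }t\in\mathbb R.$$

**Example 4.3.** Let $\Omega\subset\mathbb R^n$ be a bounded $C^{1,1}$ domain, let $1<p<\infty$, and let $L$ be any positive constant. Consider the scalar problem
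$$\Delta u\in F(t,\nabla u),\qquad u\in W^{2,p}(\Omega)\cap W_0^{1,p}(\Omega).$$
The operator $K:\Delta u\mapsto\nabla u$ is compact. If $|\Delta u|\le L|\nabla u|$, then $\Delta u=b\cdot\nabla u$ with $b$ bounded, and $u=0$ by the uniqueness assertion of [14, Theorem 9.15]. By Corollary 3.5 and Theorem 3.7, Filippov's estimate holds for every $F$ satisfying H2, and the solutions form an absolute retract, however large $L$ is.
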